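# The Exact Price of Feature-wise Overlap for Individualized Causal Effects with Sparse Combinatorial Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Walsh models make causal inference over $2^p$ treatment slates feasible when the slates are nearly uniform. Often one knows only that each feature has probability between $\eta$ and $1-\eta$, given the features assigned before it. We determine what this weaker condition is worth. The smallest $s$-sparse eigenvalue of the Walsh Gram matrix is, in the worst case,
$$\exp\big(-2\sqrt{I(\eta)\,s}+O(s^{2/5})\big),$$
where $I(\eta)$ is the Rényi divergence between $\mathrm{Ber}(\eta)$ and $\mathrm{Ber}(1-\eta)$, averaged over orders in $[0,1]$. The guarantee holds for any number of features and for interactions of any order, and it extends to all moments $r\ge1$. It yields the exact leading exponent of the minimax sample size for individualized contrasts. Not knowing the active interactions multiplies that exponent by $\sqrt2$. If exact sparsity is relaxed to coefficient tails of order $s^{-\gamma}$, the minimax error becomes $(\log n)^{-\gamma}$.

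## 1 Introduction

Platforms and clinicians often build a treatment one feature at a time. Each choice depends on the unit, its neighbors and the features already selected. Standard practice keeps each of these conditional probabilities away from zero and one (Robins, 1986). A whole slate can still have probability $\eta^p$, so any comparison of slates must rely on structure in the response.

Lu, Chi, Hu and Zhang (2026) take that structure to be sparsity in the Walsh basis, locally in a unit's network configuration. They also assume a lower bound on the eigenvalues of the local Walsh covariance. That constant is exponentially small in $p$ even for independent, slightly biased coins. This suggests a question: *does Walsh sparsity itself turn overlap for single features into overlap for slates, and at what price?*

Three lines of work come close.

First, sparse Walsh regression is well understood under uniform or analyst-chosen designs (Negahban and Shah, 2012; Agarwal et al., 2023). Van Doornmalen et al. (2026) show that uniform estimation then takes order $ps^2$ noisy samples when $s\le p$.

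Second, several papers study limited overlap for large treatment spaces. Swaminathan et al. (2017) treat additive rewards, with explicit rates when the logging policy mixes in a uniform slate. Kramer et al. (2026) develop sparse estimators for high-dimensional treatments. Jajoo (2026) proves exponential lower bounds under history-dependent logging with latent states.

Third, Klivans and Meka (2017) recover polynomial coefficients from prediction error when each coordinate is random given *all* the others. That condition is stronger than ours, and their constants are exponential in the degree.

To our knowledge, no earlier eigenvalue bound under sequential overlap depends on the sparsity alone. Our contributions are the following.

- We prove an explicit anti-concentration inequality for sparse Walsh polynomials that is free of both dimension and degree (Theorem 3.1).
- We find the exact leading exponent for every moment $r\ge 1$ (Theorem 3.2). In particular, no pattern of interactions is asymptotically worse than the worst additive model.
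- We derive minimax consequences for known support, unknown support and approximate sparsity (Section 5).

## 2 Problem Formalization

For $S\subseteq[p]$ and $t\in\{-1,1\}^p$, let $Z_S(t)=\prod_{\ell\in S}t_\ell$. Following Lu et al., fix a rooted network configuration $g$ and covariates $x$, and expand the mean potential outcome as
$$f(t)=f(t;g,x)=\sum_S\alpha_SZ_S(t).$$
We leave the root's own slate out of its configuration, since otherwise conditioning on the configuration would fix the treatment. Own-treatment contrasts are the differences $f(t')-f(t)$. Structural and joint contrasts compare the responses at two configurations. We call $f$ *$s$-sparse* if $\|\alpha\|_0\le s$, and write $\|f\|_\infty=\max_t|f(t)|$.

Fix $\eta\in(0,1/2)$. Let $\Pi_\eta$ be the set of laws $\pi$ on $\{-1,1\}^p$ such that
$$\eta\le\pi(T_\ell=1\mid T_1,\dots,T_{\ell-1})\le1-\eta\qquad\text{for all }\ell .$$
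These are the sources of Santha and Vazirani (1986).

We observe slates $T^{(j)}$ and outcomes $Y_j$ for $n$ units near $(g,x)$. All probabilities are conditional on the information used to select these units. For example, one may take units outside each other's interference neighborhoods, and condition on the graph, the covariates and the slates of the remaining units.

**Assumption 2.1 (Feature-wise overlap).** The law of $T^{(j)}$ given $T^{(1)},\dots,T^{(j-1)}$ belongs to $\Pi_\eta$.

The assignment rule may be unknown, may differ between units and may depend on earlier units' slates.

**Assumption 2.2 (Local response).** $Y_j=f_j(T^{(j)})+\varepsilon_j$, where $\|f_j-f\|_\infty\le\mathrm{bias}$. Given all slates, the $\varepsilon_j$ are independent, centered and $\sigma$-sub-Gaussian.

Here $\mathrm{bias}$ is the localization error. Under the Lipschitz condition of Lu et al., it is of the order of the bandwidth.

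**Illustrative example.** Let the features be independent, each equal to $1$ with probability $\eta$. Let $f$ be the difference of the indicators of the least likely slate and one of its neighbors. Then $\alpha_\emptyset=0$, $\|\alpha\|_2^2=2^{1-p}$ and $\mathbb E f^2=\eta^{p-1}$. So the covariance of the nonconstant characters has an eigenvalue at most $(2\eta)^{p-1}$.

Sparsity in an arbitrary orthonormal dictionary would not repair this. For odd $p$, the constant and the majority function are orthonormal under the uniform law, yet their sum has exponentially small second moment in this example. Any dimension-free bound must use the structure of the Walsh characters.

## 3 Identification

### 3.1 A bound free of dimension and degree

**Theorem 3.1 (Sparse anti-concentration).** Let $\pi\in\Pi_\eta$ and let $f$ be $s$-sparse. For every integer $k\ge1$,
$$\pi\big(|f|\ge3^{-4s/k}\|f\|_\infty\big)\ge\eta^{\,k+\log_2s}.$$
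Consequently $\mathbb E_\pi f^2\ge c_s\|f\|_\infty^2$ and $\mathbb E_\pi|f|\ge c_s\|f\|_\infty$, where
$$c_s=\eta^{1+\log_2s}\exp\big(-6\sqrt{s\log(1/\eta)}\big).$$

Prescribing the values of all $s$ characters would give only the constant $\eta^s$. The proof prescribes about $\sqrt s$ of them at a time.

### 3.2 The exact exponent

For $r\ge1$, define
$$\kappa_r(s)=\inf\big\{\mathbb E_\pi|f|^r:\ p\ge1,\ \pi\in\Pi_\eta,\ \|\alpha\|_0\le s,\ \|\alpha\|_2=1\big\},$$
$$I=I(\eta)=\int_0^1-\log\big(\eta^x(1-\eta)^{1-x}+\eta^{1-x}(1-\eta)^x\big)\,\frac{dx}{x}.$$
Replacing $x$ by $1-x$ shows that $I$ is the averaged Rényi divergence described in the abstract.

**Theorem 3.2 (Sharp sparse overlap).** There is a constant $C=C(\eta,r)$ such that, for all $s\ge1$,
$$\exp\big(-\sqrt{2rIs}-Cs^{2/5}\big)\ \le\ \kappa_r(s)\ \le\ Cs\,\exp\big(-\sqrt{2rIs}\big).$$
The upper bound is witnessed by an additive response with $p=s$.

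The lower bound is the main result. In an additive model, the assignment rule can influence only the sign of each feature's contribution. With a term such as $t_\ell(1+t_it_j)$, it can also influence the size, and a single feature can play both roles in many terms. The theorem says that this extra freedom gains nothing at leading order.

The proof builds a continuum of alternative assignment laws. Each one pushes the partial sums of $f$ away from zero, starting at some feature. On average over these laws, no feature pulls the partial sums back. Arranging this costs at most $I$ units of integrated relative entropy per Walsh term, up to a bounded total excess, whatever the interactions are.

**Corollary 3.3 (Residualized features).** Let $\pi\in\Pi_\eta$ and $\widetilde Z=Z(T)-\mathbb E_\pi Z(T)$. If $\|\alpha\|_0\le s$ and $\alpha_\emptyset=0$, then
$$\alpha^\top\mathbb E_\pi[\widetilde Z\widetilde Z^\top]\alpha\ \ge\ e^{-2\sqrt{Is}-O(s^{2/5})}\|\alpha\|_2^2 .$$
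The constant $2\sqrt I$ cannot be lowered.

Indeed, the left side is the second moment of the $(s+1)$-sparse function $f-\mathbb E_\pi f$, and it is at most $\mathbb E_\pi f^2$.

## 4 Estimation

We use least squares over sparse responses. No propensity model is needed.

**Algorithm 1 (Localized best-subset regression).**

1. Select the $n$ units near $(g,x)$.
2. Let $\hat f$ minimize $\sum_j\big(Y_j-h(T^{(j)})\big)^2$ over all $s$-sparse $h$.
3. Report $\hat f(t')-\hat f(t)$. For structural or joint contrasts, repeat the fit at the second configuration and subtract.

The error of any such contrast is at most the sum of two sup-norm errors.

## 5 Theoretical analysis

**Step 1: Finite-sample error without an eigenvalue assumption.**

**Theorem 5.1.** Suppose that Assumptions 2.1 and 2.2 hold and that $f$ is $s$-sparse. Put $\kappa=\kappa_2(2s)$, so that $\kappa\ge c_{2s}$. There is an absolute constant $C$ such that, if
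$$n\ge C\,\frac s\kappa\Big(sp+s\log\frac{2s}\kappa+\log\frac2\delta\Big),$$
then with probability at least $1-\delta$,
$$\|\hat f-f\|_\infty\le C\sqrt{\frac s\kappa}\left(\sigma\sqrt{\frac{sp+\log(2/\delta)}{n}}+\mathrm{bias}\right).$$
If the support is known and the fit is restricted to it, $sp$ may be replaced by $s$ in both displays.

**Step 2: The minimax sample size.** Consider the submodel with i.i.d. slates, zero bias and $N(0,\sigma^2)$ noise. An estimator *has accuracy $\epsilon$* on a class if, for every $f$ in the class and every $\pi\in\Pi_\eta$, it estimates all own-treatment contrasts within $\epsilon$ with probability at least $3/4$. The next two results hold whether or not the estimator is told $\pi$.

**Theorem 5.2.** Let $0<\epsilon\le\sigma$ and $2s\le p\le\exp(s^{2/5})$. The least sample size that permits accuracy $\epsilon$ on all $s$-sparse responses is
$$\frac{\sigma^2}{\epsilon^2}\exp\big(2\sqrt{2Is}+O(s^{2/5})\big).$$
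If the support is revealed, then for every $p\ge s$ the least sample size for the worst support is
$$\frac{\sigma^2}{\epsilon^2}\exp\big(2\sqrt{Is}+O(s^{2/5})\big).$$
The implied constants depend only on $\eta$.

Under a uniform design, searching for the support costs only a polynomial factor in $p$ and $s$. Here it raises the sparsity-dependent factor to the power $\sqrt2$.

**Step 3: Approximate sparsity.** Lu et al. also allow polynomial coefficient tails. Let $\mathcal F_\gamma$ be the class of responses with $\sum_{k>s}|\alpha_{(k)}|\le s^{-\gamma}$ for every $s\ge1$, where the coefficients are sorted by decreasing magnitude.

**Theorem 5.3.** Fix $\eta$, $\gamma>0$ and $\sigma>0$. For large $n$ and $\log^3n\le p\le n^{1/4}$, the best accuracy attainable on $\mathcal F_\gamma$ is of exact order $(\log n)^{-\gamma}$.

**Scope of these results.** The lower bounds concern the worst assignment rule, and particular rules can be much better. Algorithm 1 is not computationally efficient. Theorem 3.2 controls sparse eigenvalues, and we make no claim about the cone condition used for the Lasso. We also do not claim that the remainder $s^{2/5}$ is optimal.

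## 6 Conclusion

Walsh sparsity does turn overlap for single features into overlap for slates. The price is $\exp((2+o(1))\sqrt{I(\eta)s})$, whatever the dimension and the order of the interactions. Exact sparsity therefore preserves root-$n$ estimation with polynomial dependence on $p$. Polynomial coefficient tails leave only a logarithmic rate.

## A Proofs for Section 3

### A.1 Notation

Put $\mu=1-2\eta$, $a=\frac12\log\frac{1-\eta}\eta$ and $\tau=\log\frac32$, so that $\mu=\tanh a$. Set $\operatorname{sgn}0=1$. Let $D(q)=\mathrm{KL}(\mathrm{Ber}(q)\,\|\,\mathrm{Ber}(\eta))$, and define
$$D_0=D(\tfrac12)=\log\cosh a,\qquad D_1=D(1-\eta)=2a\mu,$$
$$\Lambda(\theta)=\log\big(\eta e^\theta+(1-\eta)e^{-\theta}\big)=\log\frac{\cosh(\theta-a)}{\cosh a}.$$
Note that $\Lambda(0)=\Lambda(2a)=0$. Substituting $\theta=2ax$ in the definition of $I$, and then integrating by parts, gives
$$I=\int_0^{2a}\frac{-\Lambda(\theta)}\theta\,d\theta=\int_0^a\tanh(x)\log\frac{a+x}{a-x}\,dx.\tag{1}$$

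Group the terms of $f$ by their last coordinate:
$$f(t)=\alpha_\emptyset+\sum_{\ell=1}^pt_\ell\,h_\ell(t_1,\dots,t_{\ell-1}).$$
We call $t_\ell h_\ell$ *block $\ell$*, and the constant term block $0$. Let $b_\ell$ be the number of terms in block $\ell$, and let $f_{\le\ell}$ be the sum of blocks $0,\dots,\ell$. Multiplying $f$ by $Z_S$ preserves $|f|$ and the sparsity, and makes $\alpha_S$ the constant term.

### A.2 Two elementary lemmas

View subsets of $[p]$ as vectors over $\mathbb F_2$. By Gaussian elimination, the span of any family of subsets has a basis whose members have distinct largest elements. We call these elements the *pivots*. Every character in the family is a product of basis characters. The following observation is standard.

**Lemma A.1 (Pivots).** Suppose that each pivot coordinate takes each value with conditional probability at least $c$, given the earlier coordinates. Then any prescribed values of $k$ basis characters occur with probability at least $c^k$. This remains true given any history that ends before their pivots.

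*Proof.* Given the coordinates before its pivot $\ell$, a basis character equals $T_\ell$ times a known sign. Condition successively. ∎

**Lemma A.2 (Cost of a block).** For every integer $b\ge2$,
$$D_1\tau+D_0\Big(\log\frac{7b}2-\tau\Big)+(b-1)\tau D_0<bI.$$

*Proof.* Let $R(y)=\tanh(ay)/\tanh a$ and $\omega(y)=\log\frac{1+y}{1-y}$. By (1),
$$(D_0,D_1,I)=a\mu\Big(\int_0^1R,\ \ 2,\ \ \int_0^1R\,\omega\Big).$$
We have $\int_0^1\omega=2\log2$ and $\int_0^1y\,\omega(y)\,dy=1$. Put $z=\int_0^1(R(y)-y)\,dy\in[0,\frac12]$.

The function $R(y)-y$ is concave and vanishes at $1$, so $(R(y)-y)/(1-y)$ is nondecreasing. So is $\omega$. Chebyshev's association inequality for the density $2(1-y)$ gives
$$\int_0^1R\,\omega\ge1+(4\log2-2)z .$$
For $b=2$ it therefore suffices to check
$$2\tau+(\tfrac12+z)\log7<2+(8\log2-4)z .$$
Both sides are affine in $z$. At $z=0$ the left side is below $1.79$. At $z=\frac12$ the inequality reads $\log\frac{63}4<\log16$.

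Passing from $b$ to $b+1$ adds at most $2\tau D_0$ to the left side of the lemma. This is less than $I$, because $2\tau<1$ and $D_0\le a\mu\le I$. ∎

### A.3 Proof of Theorem 3.1

Fix $k$. We may assume that $f$ has exactly $s$ terms. If $s\le k$, Lemma A.1 gives $\pi(|f|=\|f\|_\infty)\ge\eta^k$, and we are done.

Define the quantile $y_m(f)=\max\{y\ge0:\pi(|f|\ge y)\ge\eta^m\}$. It is nondecreasing in $m$ and $1$-Lipschitz in $f$ for the sup norm. For $s>k$ we prove, by strong induction on $s$,
$$\|f\|_\infty\le(3^{4s/k-1}-1)\,y_m(f),\qquad m=k+\log_2s.\tag{2}$$

**Step 1: two local estimates.** Given the past, one value of $T_\ell$ makes $|f_{\le\ell}|\ge|h_\ell|$. Hence
$$y_{m-1}(h_\ell)\le y_m(f_{\le\ell}).\tag{3}$$

Next, suppose that $w=f_{\le\ell}-f_{\le i}$ has at most $k$ terms, where $0\le i<\ell$. We claim that
$$\|w\|_\infty\le2\,y_m(f_{\le\ell}).\tag{4}$$
Choose $t^*$ with $|w(t^*)|=\|w\|_\infty$. The uniform average of $w$ over the coordinates after $i$ is zero. So some $t'$ agrees with $t^*$ on the first $i$ coordinates and satisfies $w(t')w(t^*)\le0$.

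Take a pivot basis for the terms of $w$, with $k_1$ pivots at most $i$ and $k_2$ pivots after $i$. Then $k_1+k_2\le k$. With probability at least $\eta^{k_1}$, the first $k_1$ basis characters take their values at $t^*$. Given such a history up to $i$, each of the values $w(t^*)$ and $w(t')$ has probability at least $\eta^{k_2}$. Since $f_{\le i}$ is now fixed, one of these two values makes $|f_{\le\ell}|\ge\|w\|_\infty/2$. This proves (4).

By Lemma A.1, (4) also holds for $w=f_{\le\ell}$ when this function has at most $k$ terms.

**Step 2: a halving normalization.** Start with the support of $f$. For $\ell=p,\dots,1$, split the surviving sets according to whether they contain $\ell$, and keep a larger part. This is the usual heavy-path choice, and it leaves one set $S$. After replacing $f$ by $Z_Sf$, block $\ell$ consists of the terms discarded at stage $\ell$. Thus, for $\ell\ge1$, $b_\ell$ is at most the number of terms of $f_{\le\ell-1}$. In particular $b_\ell\le s/2$.

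**Step 3: cutting into pieces.** Let $N$ blocks have more than $k$ terms, and let the other blocks contain $s_0$ terms in total. Then $s_0>k$. This is clear if $N=0$, and otherwise it follows from Step 2 applied to the first of the $N$ blocks.

Make each of the $N$ blocks a piece. The other blocks form at most $N+1$ runs. Cut each run greedily into pieces of consecutive blocks with at most $k$ terms. Adjacent pieces in a run have more than $k$ terms together, so there are at most $2s_0/k+N+1$ such pieces.

Give a piece the exponent $\nu=1$ if it has at most $k$ terms, and $\nu=4b_\ell/k-1$ if it is one of the $N$ blocks. A piece $w$ ending at $\ell$ then satisfies
$$\|w\|_\infty\le(3^\nu-1)\,y_m(f_{\le\ell}).$$
In the first case this is (4). In the second it follows from the induction hypothesis and (3), since $k+\log_2b_\ell\le m-1$.

**Step 4: peeling.** Remove the pieces from last to first. Let $A$ be $y_m(f)$ plus the sup norms of the pieces removed so far. The function that remains has $y_m\le A$. So removing the next piece multiplies $A$ by at most $3^\nu$. At the end, $A\ge y_m(f)+\|f\|_\infty$. The exponents sum to at most
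$$\frac{4(s-s_0)}k-N+\frac{2s_0}k+N+1\le\frac{4s}k-1 .$$
This proves (2), and with it the first claim.

Taking $k=\lceil\sqrt{8s\log3/\log(1/\eta)}\,\rceil$ gives the second-moment bound, because $2\sqrt{8\log3}<6$. Finally, $\mathbb E f^2\le\|f\|_\infty\mathbb E|f|$ gives the first-moment bound. ∎

### A.4 Proof of the lower bound in Theorem 3.2

Implied constants depend only on $\eta$ and $r$. Define $U>0$ by $rU^2/2=Is+D_1$. We will show that
$$|\alpha_\emptyset|\le e^{U+O(s^{2/5})}\,(\mathbb E_\pi|f|^r)^{1/r}.\tag{5}$$
Applied to $Z_Sf$, this bounds every coefficient. The lower bound follows, since $\|\alpha\|_2\le\sqrt s\,\|\alpha\|_\infty$ and $rU=\sqrt{2rIs}+O(1)$.

Put $M_\ell=\|h_\ell\|_\infty$ and $\xi_\ell=T_\ell\operatorname{sgn}(f_{\le\ell-1}h_\ell)$. Given the past, $\xi_\ell$ is $T_\ell$ times a known sign. Also,
$$|f_{\le\ell}|\ge|f_{\le\ell-1}|+\xi_\ell|h_\ell|.\tag{6}$$

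**Step 1: a profile for each block size.** Since $\log(1/c_b)=O(\sqrt b)$, there is an integer $B_0=B_0(\eta)\ge2$ such that
$$D_1\tau+D_0\log\frac{63}{20c_b}\le bI\qquad(b>B_0).\tag{7}$$
By Lemma A.2 and continuity, we can then choose $\zeta\in(0,\frac12-\eta]$ such that $(1-2\zeta)^{B_0}\ge0.9$ and, with $D_\zeta=D(\frac12+\zeta)$,
$$D_1\tau+D_0\Big(\log\frac{7b}2-\tau\Big)+(b-1)\tau D_\zeta\le bI\qquad(2\le b\le B_0).\tag{8}$$

For $v\ge0$ we define a probability $q_b(v)\in[\eta,1-\eta]$ and a nonincreasing gain $\varphi_b(v)$.

For $b=1$, set
$$\theta(v)=2a\min(1,e^{1/s-v}),\qquad\varphi_1(v)=\tanh(\theta(v)-a),\qquad q_1=\frac{1+\varphi_1}2 .$$
Then $D(q_1)=\theta\Lambda'(\theta)-\Lambda(\theta)$. Using (1) and $\int_0^{2a}\Lambda'=0$, we get
$$\int_0^\infty D(q_1)\,dv=I+\frac{D_1}s,\qquad\int_0^\infty\varphi_1e^{-v}\,dv=\mu(1-e^{-1/s}).\tag{9}$$

For $b\ge2$, let $\beta_b=0.9/b$ if $b\le B_0$, and $\beta_b=c_b$ otherwise. Put $\tau_b=\log\frac{63}{20\beta_b}$, which exceeds $\tau$ and equals $\log\frac{7b}2$ when $b\le B_0$. Set
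$$(q_b(v),\varphi_b(v))=\begin{cases}(1-\eta,\ \mu\beta_b),&v<\tau,\\(1/2,\ 0),&\tau\le v<\tau_b,\\(\eta,\ -\mu),&v\ge\tau_b.\end{cases}$$
Then
$$\int_0^\infty D(q_b)\,dv=D_1\tau+D_0(\tau_b-\tau),\qquad\int_0^\infty\varphi_be^{-v}\,dv=\frac{\mu\beta_b}{63}.\tag{10}$$

Call coordinate $\ell$ *large* if $b_\ell>s^{3/5}$. There are at most $s^{2/5}$ large coordinates. Define
$$\rho=\min_{1\le b\le s^{3/5}}\ \min\Big\{\zeta c_b,\ \frac12\int_0^\infty\varphi_be^{-v}\,dv\Big\}.$$
Then $\log(1/\rho)=O(s^{3/10})$.

If $2\le b_\ell\le B_0$ and $h_\ell$ has terms $S_1,\dots,S_{b_\ell}$, let $P_\ell\subseteq[\ell-1]$ be the pivots of the family $\{S_1\triangle S_i\}$. Then $|P_\ell|\le b_\ell-1$, and $|h_\ell|$ is a function of the corresponding basis characters. For all other $\ell$, put $P_\ell=\emptyset$.

**Step 2: a deterministic schedule.** We will build one law for each $u\ge0$. The function $K_\ell(u)$ records the entropy charged to that law by blocks $\ell,\dots,p$. Start with $K_{p+1}=0$. For $\ell=p,\dots,1$, define
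$$W_\ell=\{u\ge0:K_{\ell+1}(u)<r\min(u,U)\},\qquad F_\ell=\bigcup_{k>\ell:\ \ell\in P_k}H_k .$$
Thus $W_\ell$ indexes the laws with budget left, and $F_\ell$ indexes those in which a later block has reserved coordinate $\ell$.

If $b_\ell=0$ or $\ell$ is large, put $V_\ell=H_\ell=\emptyset$ and $K_\ell=K_{\ell+1}$. Otherwise put
$$V_\ell=W_\ell\setminus F_\ell,\qquad v_\ell(u)=\mathrm{Leb}(V_\ell\cap[0,u]),\qquad H_\ell=\{u\in V_\ell:v_\ell(u)<\tau\},$$
$$K_\ell=K_{\ell+1}+\mathbf 1_{V_\ell}\,D\big(q_{b_\ell}(v_\ell)\big)+\mathbf 1_{H_\ell}\,|P_\ell|\,D_\zeta .$$

We check by backward induction that
$$\int_0^\infty K_\ell\,du\le\Big(I+\frac{D_1}s\Big)\sum_{k\ge\ell}b_k\le\frac{rU^2}2 .\tag{11}$$
Suppose that (11) holds at $\ell+1$. The integral of $r\min(u,U)$ over any set of measure greater than $U$ exceeds $rU^2/2$. Hence
$$\mathrm{Leb}\big([0,\infty)\setminus W_\ell\big)\le U.\tag{12}$$
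If $b_\ell=0$ or $\ell$ is large, nothing is added. Otherwise $V_\ell$ has infinite measure, because $F_\ell$ has finite measure. So $v_\ell$ carries Lebesgue measure on $V_\ell$ to Lebesgue measure on $[0,\infty)$. By (7)–(10), the integral of $K_\ell-K_{\ell+1}$ is at most $b_\ell(I+D_1/s)$. This proves (11).

Charges are added only on $W_\ell$, and each is at most $D_1+B_0D_\zeta$. Therefore
$$K_1(u)\le r\min(u,U)+O(1).\tag{13}$$
Moreover, $W_1\subseteq W_2\subseteq\dots\subseteq W_p$.

**Step 3: the alternative laws.** Write $\pi_\ell=\pi(\xi_\ell=1\mid T_{<\ell})$. Define $Q_u$ sequentially by
$$Q_u(\xi_\ell=1\mid T_{<\ell})=\begin{cases}\frac12+\zeta,&\ell\text{ is large or }u\in F_\ell,\\\max\{\pi_\ell,\ q_{b_\ell}(v_\ell(u))\},&u\in V_\ell,\\\pi_\ell,&\text{otherwise.}\end{cases}$$
All these probabilities lie in $[\eta,1-\eta]$, so $Q_u\in\Pi_\eta$.

Let $d_\ell$ be the conditional relative entropy of coordinate $\ell$ under $Q_u$ with respect to $\pi$. In the three cases it is at most $D_\zeta$, at most $D(q_{b_\ell}(v_\ell(u)))$, and zero. Each occurrence of $u\in F_\ell$ was charged to a block that reserved $\ell$. Hence, on every path,
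$$\sum_{\ell\text{ not large}}d_\ell\le K_1(u).$$

**Step 4: truncating the likelihood ratio.** Let $X_\ell$ be the log-likelihood ratio of $Q_u$ to $\pi$ contributed by coordinate $\ell$. Its conditional mean under $Q_u$ is $d_\ell$. If the two conditional probabilities differ by $x$, then $|X_\ell|\le|x|/\eta$, and $d_\ell\ge2x^2$ by Pinsker's inequality. Hoeffding's lemma gives
$$\mathbb E_{Q_u}\big[e^{\lambda(X_\ell-d_\ell)}\mid T_{<\ell}\big]\le e^{\lambda^2d_\ell/(4\eta^2)}.$$
Let $K^*=O(\sqrt s)$ be a positive upper bound for $K_1$, and put $\Delta=\eta^{-1}\sqrt{K^*\log(1/\rho)}=O(s^{2/5})$. Apply the maximal inequality for nonnegative supermartingales with $\lambda=2\eta^2\Delta/K^*$. It shows that the running sum of the $X_\ell$ over non-large coordinates ever exceeds $K_1(u)+\Delta$ with $Q_u$-probability at most $\rho$.

Let $\widetilde Q_u$ follow $Q_u$ until this first happens. Afterwards it uses $\pi_\ell$ at non-large coordinates, and it continues to use $\frac12+\zeta$ at large ones. Then $\mathrm{TV}(\widetilde Q_u,Q_u)\le\rho$.

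The crossing step and each large coordinate contribute a factor of at most $1/\eta$ to the density. By (13),
$$\frac{d\widetilde Q_u}{d\pi}\le\exp\big(r\min(u,U)+O(s^{2/5})\big).$$
Jensen's inequality now gives
$$\mathbb E_{\widetilde Q_u}|f|\le e^{\min(u,U)+O(s^{2/5})}\,(\mathbb E_\pi|f|^r)^{1/r}.\tag{14}$$

**Step 5: every block has nonnegative average gain.** Put $\Gamma_\ell(u)=\mathbb E_{\widetilde Q_u}[\xi_\ell|h_\ell|]$. We claim that
$$\int_{W_\ell}\Gamma_\ell(u)\,e^{-u}\,du\ge0.\tag{15}$$
If $b_\ell=0$, this is trivial. If $\ell$ is large, then $\Gamma_\ell(u)=2\zeta\,\mathbb E_{\widetilde Q_u}|h_\ell|\ge0$. In the remaining case write $b=b_\ell$. The total variation bound gives
$$\Gamma_\ell(u)\ge\mathbb E_{Q_u}[\xi_\ell|h_\ell|]-2\rho M_\ell .$$

For $u\in F_\ell$, Theorem 3.1 applied under $Q_u$ gives $\mathbb E_{Q_u}[\xi_\ell|h_\ell|]\ge2\zeta c_bM_\ell$. So $\Gamma_\ell(u)\ge0$.

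For $u\in V_\ell$ and $v=v_\ell(u)$, we have
$$\mathbb E_{Q_u}[\xi_\ell|h_\ell|]\ge(2q_b(v)-1)\,\mathbb E_{Q_u}|h_\ell|\ge\varphi_b(v)M_\ell .\tag{16}$$
The second inequality is immediate if $b=1$, since then $|h_\ell|=M_\ell$. It is also immediate if $b\ge2$ and $v\ge\tau$. If $b\ge2$ and $u\in H_\ell$, it requires $\mathbb E_{Q_u}|h_\ell|\ge\beta_bM_\ell$, which we now verify.

- If $b>B_0$, this is Theorem 3.1.
- If $b\le B_0$, then $u\in F_i$ for every $i\in P_\ell$. So each pivot takes each value with conditional probability at least $\frac12-\zeta$. Under the uniform law, all patterns of the basis characters are equally likely. Lemma A.1 therefore gives
$$\mathbb E_{Q_u}|h_\ell|\ge(1-2\zeta)^{b-1}\,\mathbb E_{\mathrm{unif}}|h_\ell|\ge0.9\,M_\ell/b .$$
The last step holds because $\mathbb E_{\mathrm{unif}}|h_\ell|$ is at least the magnitude of every Walsh coefficient of $h_\ell$.

Now $e^{-v_\ell(u)}du$ is a probability measure on $V_\ell$. The functions $\varphi_b(v_\ell(u))-2\rho$ and $e^{v_\ell(u)-u}$ are both nonincreasing in $u$. By Chebyshev's association inequality and the definition of $\rho$,
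$$\int_{V_\ell}\big(\varphi_b(v_\ell(u))-2\rho\big)e^{-u}\,du\ \ge\ \Big(\int_0^\infty\varphi_be^{-v}\,dv-2\rho\Big)\int_{V_\ell}e^{-u}\,du\ \ge\ 0 .$$
Together with (16), this proves (15).

**Step 6: conclusion.** For each $u$, the set $\{\ell:u\in W_\ell\}$ is a final segment of $[p]$. Summing (6) over that segment gives, on every path,
$$|f|\ge|\alpha_\emptyset|\,\mathbf 1_{W_1}(u)+\sum_\ell\mathbf 1_{W_\ell}(u)\,\xi_\ell|h_\ell| .$$
Take expectations under $\widetilde Q_u$ and integrate against $e^{-u}du$. By (12), (15) and (14),
$$|\alpha_\emptyset|\,e^{-U}\le\int_0^\infty e^{-u}\,\mathbb E_{\widetilde Q_u}|f|\,du\le(U+1)\,e^{O(s^{2/5})}\,(\mathbb E_\pi|f|^r)^{1/r}.$$
This is (5). ∎

### A.5 Proof of the upper bound in Theorem 3.2

The assignment rule is a weighted version of Efron's (1971) biased coin. The weights have the tapered exponential spacing familiar from rational approximation (Trefethen et al., 2021).

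For real $m\ge0$, let $u_m=\sqrt{2Im/r}$ and $w_m=e^{u_m}$. Set
$$f(t)=\sum_{\ell=1}^sw_{s-\ell}\,t_\ell,\qquad T_\ell=\xi_\ell\operatorname{sgn}f_{\le\ell-1}(T),$$
where the $\xi_\ell$ are independent signs with $\mathbb P(\xi_\ell=1)=\eta$. The law of $T$ belongs to $\Pi_\eta$.

We have $|f_{\le1}|=w_{s-1}$ and $|f_{\le\ell}|\le\max\{|f_{\le\ell-1}|+w_{s-\ell}\xi_\ell,\ w_{s-\ell}\}$. Unrolling this recursion, as in Lindley (1952), gives
$$|f|\le\max_{0\le k<s}A_k,\qquad A_k=w_k+\sum_{m=0}^{k-1}w_m\xi_{s-m}.$$

Let $\psi(v)=-\Lambda(2ae^{-v})$ for $v\ge0$. This function is unimodal, takes values in $[0,D_0]$ and decays exponentially. By (1), its integral is $I$. Applying $x_+^r\le Ce^{2ax}$ to $x=A_k/w_k$ yields
$$\mathbb E(A_k)_+^r\le C'\exp\Big(ru_k-\sum_{m=0}^{k-1}\psi(u_k-u_m)\Big).$$
As a function of $m\in[0,k]$, the summand has total variation at most $2D_0$. Comparing the sum with an integral, and substituting $v=u_k-u_m$, gives
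$$\sum_{m=0}^{k-1}\psi(u_k-u_m)\ge\frac rI\int_0^\infty\psi(v)(u_k-v)_+\,dv-2D_0\ge ru_k-\frac rI\int_0^\infty v\psi(v)\,dv-2D_0 .$$
So $\mathbb E(A_k)_+^r=O(1)$ uniformly in $k$, and $\mathbb E|f|^r=O(s)$. Finally, $\|\alpha\|_2^r\ge w_{s-1}^r=\exp\sqrt{2rI(s-1)}$. ∎

For later use, let $\Phi_s$ be this response for $r=2$, divided by $w_{s-1}$. Its coefficient on $t_1$ is $1$, and under the rule above,
$$\mathbb E\,\Phi_s^2\le Cs\,e^{-2\sqrt{Is}}.\tag{17}$$
If $p>s$, we assign the additional features by fair coins.

## B Proofs for Section 5

### B.1 Proof of Theorem 5.1

Put $k=2s$, and let $\|\cdot\|_n$ be the empirical $L^2$ norm. Fix a $k$-sparse $h$ whose coefficient vector has unit norm. Then $h(T^{(j)})^2\in[0,k]$, and its conditional mean given the earlier slates is at least $\kappa$. Use $e^{-x}\le1-(1-e^{-1})x$ on $[0,1]$ and condition successively. Markov's inequality gives
$$\mathbb P\big(\|h\|_n^2\le\kappa/2\big)\le e^{-n\kappa/(8k)}.$$

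There are at most $2^{pk}$ supports. On each, take a net of the unit sphere with radius $\frac15\sqrt{\kappa/k}$ and size at most $(15\sqrt{k/\kappa})^k$. On a fixed support, $\|h\|_n$ is $\sqrt k$-Lipschitz in the coefficients. By a union bound, with probability at least $1-\delta/2$, every $k$-sparse $h$ with coefficient vector $\beta$ satisfies
$$\|h\|_n\ge\tfrac12\sqrt\kappa\,\|\beta\|_2\ge\tfrac12\sqrt{\kappa/k}\,\|h\|_\infty .$$

Optimality of $\hat f$ and the Cauchy–Schwarz inequality give
$$\|\hat f-f\|_n\le2\,\mathrm{bias}+2n^{-1/2}\max_{|\mathcal A|\le k}\|\mathsf P_{\mathcal A}\varepsilon\|_2,$$
where $\mathsf P_{\mathcal A}$ projects onto the design columns indexed by $\mathcal A$. Condition on the slates, and take a $\frac12$-net of size at most $5^k$ in the unit sphere of each column space. The sub-Gaussian tail bound shows that the maximum is at most $C\sigma\sqrt{sp+\log(2/\delta)}$ with probability at least $1-\delta/2$.

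Combining the last two displays proves the theorem. If the support is known, the unions over supports are unnecessary. ∎

### B.2 Proof of Theorem 5.2

The upper bounds follow from Theorems 3.2 and 5.1. Powers of $s$, and the factor $p$ when present, are absorbed in $e^{O(s^{2/5})}$.

For the lower bound, split the terms of $2\epsilon\Phi_{2s}$ to write it as $f^1-f^0$, with both functions $s$-sparse. Use the assignment rule of Section A.5 under both responses. The effect of toggling the first feature differs between them by $4\epsilon$. An estimator with accuracy $\epsilon$ therefore forces the two laws of the data to have total variation distance at least $1/2$. By Pinsker's inequality and (17),
$$\frac12\le\mathrm{KL}=\frac{n\,\mathbb E(f^1-f^0)^2}{2\sigma^2}\le\frac{Cns\,\epsilon^2}{\sigma^2}\,e^{-2\sqrt{2Is}}.$$
For a known support, compare $2\epsilon\Phi_s$ with $4\epsilon\Phi_s$ in the same way. ∎

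### B.3 Proof of Theorem 5.3

**Lower bound.** Let $m=\lceil(\log n)^2/I\rceil$, which is at most $p$ for large $n$. Put $L=2\sqrt{(m-1)/I}\asymp\log n$. The $k$-th largest coefficient of $\Phi_m$ is
$$e^{\sqrt{I(m-k)}-\sqrt{I(m-1)}}\in\big[e^{-2(k-1)/L},\ e^{-(k-1)/L}\big].$$
So the coefficients beyond the first $s$ sum to at most $(1+L)e^{-s/L}\le CL^{1+\gamma}s^{-\gamma}$. Hence $f^1=cL^{-1-\gamma}\Phi_m$ lies in $\mathcal F_\gamma$ for a small constant $c$.

The contrast of $f^1$ between the all-plus and all-minus slates is at least $c'L^{-\gamma}$. By (17), the relative entropy between the data under $f^1$ and under $f^0=0$ is $O(m/n)$, which tends to zero. As in Section B.2, accuracy $c'L^{-\gamma}/3$ is impossible.

**Upper bound.** Let $s=\lfloor\log n/(4\log(1/\eta))\rfloor$. A *cell* is a nonempty set of slates obtained by prescribing the values of $2s$ characters, not necessarily distinct. There are at most $2^{2s(p+1)}=\exp(O(n^{1/4}\log n))$ cells. By Lemma A.1, each has probability at least $\eta^{2s}\ge n^{-1/2}$.

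By Chernoff and Gaussian tail bounds, with probability tending to one, every cell contains at least $\sqrt n/2$ observations and has average noise at most $n^{-1/10}$ in magnitude.

Choose an $s$-sparse $\hat f$ that minimizes the largest absolute average residual over all cells. Let $f^{[s]}$ keep the $s$ largest terms of $f$, so that $\|f-f^{[s]}\|_\infty\le s^{-\gamma}$. On the event above, $f^{[s]}$ achieves an objective value of at most $s^{-\gamma}+n^{-1/10}$, and hence so does $\hat f$. Every slate lies in a cell on which the $2s$-sparse function $\hat f-f^{[s]}$ is constant. Therefore
$$\|\hat f-f\|_\infty\le3s^{-\gamma}+2n^{-1/10}=O\big((\log n)^{-\gamma}\big).\qquad∎$$
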